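# On-line Self-Play with General Function Approximation in Simultaneous Move Multistage Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic fictitious play learns a smooth equilibrium of a zero-sum multistage game on-line. Its guarantee needs one table entry per state, and general function approximation was left open. Known polynomial guarantees for large games assume structure, coverage or a simulator. We show that, in the entropy-regularized game at a fixed temperature $\eta$, none of these is needed. Our algorithm is on-line and decentralized, and takes an arbitrary finite class $\Pi$ of strategies. In every game with horizon $H$, $A$ actions and payoff in $[0,1]$, and against every opponent, its total expected shortfall from the best security level in $\Pi$ is at most
$$e^{1/\eta}\,\mathrm{poly}(H,\ln A,1/\eta)\,\ln|\Pi|,$$
whatever the number of states and episodes. In self-play, if the classes contain the smooth equilibrium, actual play converges to it almost surely, with a bound of the same form on the sum of squared errors. The factor $e^{1/\eta}\ln|\Pi|$ is optimal. For $\eta$ of order $1/\ln H$ our bounds are polynomial. In that regime, learning a best response can take exponentially many episodes, and so can reaching the security level if one bit of the state is hidden from the opponent.

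## 1 Introduction

Board games such as Chess, Go and Alesia have a public state and are played stage after stage. The larger ones can only be learned with a compact representation of strategies. Perolat, Piot and Pietquin [23] set the following agenda for such games: each player should learn while playing, without seeing the other's actions, and self-play should converge to an equilibrium. They proved asymptotic convergence to a smooth equilibrium, at a fixed temperature, for a tabular actor-critic. They left two questions open: how to update a strategy under general function approximation, and how to treat games with cycles. We pursue this agenda in the zero-sum case, with no assumption on the transitions or on the class of strategies.

The obstacle is exploration. With an arbitrary class, even a single agent may need $A^H$ episodes [17]. Smoothing helps a single agent for a simple reason. If each nat of departure from random play costs $\eta$ and the prize is at most 1, a good policy spends at most $1/\eta$ nats on average.

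This reason disappears in a zero-sum game, where each player's cost is paid to the other. The two can then leave random play far behind at no net cost. At a temperature of order $1/\ln H$, the equilibrium may follow a line that random play finds with probability $2^{-H}$. Best responses and no-regret learning, the usual routes to an equilibrium, are also exponentially hard.

We show that the equilibrium can be learned nonetheless. Our first contribution is an algorithm that mixes the strategies of the class and *retires* a strategy during an episode once its likelihood ratio exceeds about $e^{1/\eta}$. Our second is a proof that this algorithm is safe against every opponent (Theorem 1) and converges in self-play (Theorem 2). The proof uses no induction on the learning of later stages, so it also covers discounted games with cycles. Our third is a set of lower bounds. They show that the exponent $1/\eta$ is exact and that a public state is essential.

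The results have three limitations. They concern the regularized game, so each player must be told the cost that the other pays her at each stage. They are statistical, since the time per move is linear in $|\Pi|$. Finally, they cover cooperative games only when the players share a random seed.

Sec. 2 reviews earlier work and Sec. 3 fixes notation. We give the algorithm in Sec. 4, its guarantees in Sec. 5 and their analysis in Sec. 6. Sec. 7 contains examples and lower bounds.

## 2 Related Work

**Tabular Decentralized Learning:** Fictitious play and actor-critic methods have been extended from multistage games to stochastic games [19, 2, 9], and last-iterate rates are known under a hitting-time assumption [29]. The value can also be guaranteed against an opponent whose actions are unobserved [26, 20]. All these methods keep statistics for each state.

**Function Approximation in Games:** Jin, Liu and Yu [14] assume realizability, Bellman completeness and a bounded Bellman-eluder dimension. Independent linear methods [8, 27, 10] assume that marginal $Q$-functions are linear for all continuation values and a whole family of opponents. For KL-regularized games, the closest results we know assume linear structure [21] or off-line data with unilateral coverage [7]. These works avoid our factor $e^{1/\eta}$ through their assumptions. Proposition 3 shows that it cannot be avoided in general.

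**Arbitrary Policy Classes:** Importance sampling competes with any class at cost $A^H\ln|\Pi|$ [16]. Exponential lower bounds persist with a simulator or with exploratory restarts [18]. The factor $e^{1/\eta}$ is familiar in single-agent regularized learning with deterministic transitions, where it bounds the density of the optimal policy [28, 11]. No such density bound holds in games.

**Origin of the Tools:** Our actor mixes experts as in Exp4 [1], with a rule related to sleeping experts [12]. The weights follow Prod [6] applied to excess gains, which is a known route to constant regret [13]. The critic uses per-decision importance sampling [25]. Optimism where data are lacking goes back to R-max [3] and implicit exploration [22]. The step we believe to be new is to retire experts in the actor and the critic together, so that the entropy term pays for the optimism.

## 3 Background

**Multistage Game:** The state space is countable and an episode lasts $H$ steps. Shorter games are padded with states that have a single action. At step $h$ both players see the state $s_h$ and simultaneously choose actions $a_h$ and $b_h$ from finite sets. The next state is drawn from $p(\cdot|s_h,a_h,b_h)$. Player 1 receives $u=\sum_h r(s_h,a_h,b_h,s_{h+1})$ and player 2 receives $1-u$. We assume that $u\in[0,1]$ on every feasible play. The players know neither the transitions nor the rewards.

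A strategy maps histories to mixed actions. We write $x_h,y_h$ for the mixed actions of strategies $x,y$ at step $h$. The law of a play is $P_{x,y}$, with expectation $E_{x,y}$. The history up to and including $s_{h+1}$ is denoted $\mathcal F_h$.

**Smooth Payoff:** Fix $\eta\in(0,1]$. Each player has a reference strategy $\mu$ with $\mu(a|s)\ge 1/A$. The standard case is the uniform strategy on at most $A$ actions. A mixed action $z$ costs $\sigma(z)=\eta\,\mathrm{KL}(z\|\mu)\in[0,\eta\ln A]$, and this cost is paid to the other player. Player 1 thus receives
$$J(x,y)=E_{x,y}\Big[u+\sum_{h=1}^H\big(\sigma(y_h)-\sigma(x_h)\big)\Big],$$
and player 2 receives $1-J(x,y)$. This is the usual regularized zero-sum game [5, 24].

**Security Level:** Let $\underline v(x)=\inf_yJ(x,y)$ and $\overline v(y)=\sup_xJ(x,y)$. The duality gap of $(x,y)$ is $\overline v(y)-\underline v(x)\ge0$. A Markov strategy has a Markov best response, so letting the opponent see the history does not lower its security level.

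**Smooth Nash Equilibrium:** By backward induction, let $M_s(a,b)$ be the expected reward plus the expected value $v(s')$ of the next state. Let $v(s)$ be the saddle value of
$$f_s(z,z')=z^\top M_sz'-\sigma(z)+\sigma(z').$$
The saddle point is unique and consists of mutual logit responses, $x^*\propto\mu\,e^{M_sy^*/\eta}$ and $y^*\propto\mu\,e^{-M_s^\top x^*/\eta}$. Substituting these formulas gives
$$f_s(z,z')-v(s)=(z-x^*)^\top M_s(z'-y^*)-\eta\mathrm{KL}(z\|x^*)+\eta\mathrm{KL}(z'\|y^*).\tag{1}$$
Write $v^*$ for the value of the initial state and $P^*=P_{x^*,y^*}$. Summing (1) along a play gives
$$J(x,y^*)=v^*-\eta\mathrm{KL}(P_{x,y^*}\|P^*),\qquad J(x^*,y)=v^*+\eta\mathrm{KL}(P_{x^*,y}\|P^*).\tag{2}$$
The smooth equilibrium of [23] leaves the entropy terms out of the continuation values. Both versions are $O(\eta H\ln A)$-Nash equilibria of the unregularized game.

**Quitting:** For a stopping time $\tau$, let $y^\tau$ follow $y$ up to step $\tau$ and $\mu$ afterwards. Define
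$$\underline J(x,y)=\inf_\tau J(x,y^\tau),\qquad\text{so that}\qquad \underline v(x)\le\underline J(x,y)\le J(x,y).$$

**Distance Between Plays:** We use the Hellinger distance, $d^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It satisfies $d^2\le\mathrm{KL}$ and $\|P-P'\|_1\le2d(P,P')$.

## 4 Self-Play with Retirement

We describe the algorithm for player 1. Player 2 runs it with her own class and the payoff $1-u$. The input is any finite class $\Pi$ of Markov strategies, which we call experts. For instance, a network with $k$ bits of parameters gives $\ln|\Pi|\le k\ln 2$. The player observes the states, her own actions, the payoff $u$ and the payments $c_h=\sigma(y_h)$. Set
$$C=e^{2+1/\eta},\qquad B=1+\eta H(1+\ln A),\qquad \Gamma=\frac{50B^2C}{\eta}.$$
We abbreviate $\pi_h=\pi(\cdot|s_h)$ and $\mu_h=\mu(\cdot|s_h)$. Terms with zero weight are dropped from all sums.

> **Algorithm 1** On-line Self-Play with Retirement
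>
> Let $p^1$ be uniform on $\Pi$. For episodes $n=1,2,\dots$:
>
> 1. Make every expert active, with $L_0(\pi)=W_0(\pi)=1$.
> 2. **Actor step.** For $h=1,\dots,H$:
>    - Let $\tilde\pi_h=\pi_h$ if $\pi$ is active, and $\tilde\pi_h=\mu_h$ if it is retired.
>    - Draw $a_h$ from $x_h=\sum_\pi p^n(\pi)L_{h-1}(\pi)\,\tilde\pi_h$.
>    - Set $L_h(\pi)=L_{h-1}(\pi)\,\tilde\pi_h(a_h)/x_h(a_h)$.
>    - Retire, for the rest of the episode, every expert with $L_h(\pi)>C$.
>    - Set $W_h(\pi)=L_h(\pi)$ if $\pi$ is active, and $W_h(\pi)=0$ otherwise.
> 3. **Critic step.** Compute the return $G=u+\sum_h(c_h-\sigma(x_h))$ and the scores
> $$F(\pi)=W_H(\pi)\,u+\sum_{h=1}^HW_{h-1}(\pi)\Big(c_h-\eta\sum_a\pi_h(a)\ln\frac{\hat x_h^\pi(a)}{\mu_h(a)}\Big),$$
> where $\hat x^\pi_h(a)=\max\{x_h(a),\,W_{h-1}(\pi)\pi_h(a)/C\}$.
> 4. Set $p^{n+1}(\pi)\propto p^n(\pi)\big(1+(F(\pi)-G)/\Gamma\big)$.

By induction, $\sum_\pi p^n(\pi)L_h(\pi)=1$, so $x_h$ is a probability vector. Lemma 3 below shows that the weights stay positive. We write $x^n$ for the strategy of episode $n$, completed by $\mu$ after own actions of probability zero.

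The score charges an expert the learner's price $\eta\ln(x/\mu)$ for each action, in place of its own price $\eta\ln(\pi/\mu)$. The expert therefore gains a credit of $\eta\ln L_h$. When it retires, this credit exceeds the whole prize. We can then score the rest of the game as zero without underrating its security level, and no importance weight above $C$ is ever needed.

Truncating the score alone would not be enough, because the learner might go on to pay large costs that no score records. The actor therefore replaces the retired expert by $\mu$, which pays nothing and cannot receive less than zero.

## 5 Safety and Convergence in Multistage Games

**Safety:** The opponent may choose her strategy $y^n$ from everything that happened before episode $n$, and may know $x^n$.

**Theorem 1.** *In every game, for every class $\Pi$, every opponent, every $\pi\in\Pi$ and every $T$,*
$$\sum_{n=1}^TE\big[\underline J(\pi,y^n)-J(x^n,y^n)\big]\le\Gamma\ln|\Pi|.$$
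*In particular,*
$$\sum_{n=1}^TE\,J(x^n,y^n)\ge T\max_{\pi\in\Pi}\underline v(\pi)-\Gamma\ln|\Pi|.$$

*Proof.* See Sec. 6. □

The class need not contain an equilibrium or a best response, and an expert is judged only from the initial state. The first inequality is also a form of rationality: the learner matches every expert against which the opponent would not gain by quitting.

**Convergence in Self-Play:** Now let the two players run Algorithm 1 with classes $\Pi$ and $\Pi'$. Write $P^n=P_{x^n,y^n}$ and $K=\Gamma\ln(|\Pi||\Pi'|)$.

**Theorem 2.** *Let $(\bar x,\bar y)\in\Pi\times\Pi'$ have duality gap $\epsilon$. For every $T$,*
$$\sum_{n=1}^TE\,d^2(P^n,P_{\bar x,\bar y})\le\frac{4(K+T\epsilon)}{\eta},\qquad\sum_{n=1}^TE\,d^2(P^n,P^*)\le\frac{8K+12T\epsilon}{\eta}.$$
*If the classes contain the smooth equilibrium, then almost surely $P^n\to P^*$, and the mixed actions of both players converge to the equilibrium ones after every feasible history.*

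*Proof.* See Appendix D. □

The theorem concerns the strategies actually played, as in [15], with no averaging. When $\epsilon=0$, the expected number of episodes with $d(P^n,P^*)>\delta$ is at most $8K/(\eta\delta^2)$ over all time. Theorem 1 then also shows that a player who switches to any other algorithm gains at most $K$ in total. The two learners thus form a learning equilibrium in the spirit of [4].

**Frozen Strategies:** Convergence of play also gives some protection against opponents that were never met, even if learning stops.

**Proposition 1.** *Let $\epsilon_n=12H^2BC\,d(P^n,P^*)$. For every strategy $y$,*
$$\sup_\tau J\big((x^n)^\tau,y\big)\ge v^*-\epsilon_n\qquad\text{and}\qquad E_{x^n,y}\Big[u+\sum_h\sigma(y_h)\Big]\ge v^*-\epsilon_n.$$

*Proof.* See Appendix E. □

This is weaker than a bound on $\underline v(x^n)$, since a frozen strategy that never quits may pay large costs far from the equilibrium path.

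**Markov Games:** Consider a zero-sum Markov game with cycles, rewards in $[0,1]$ and discount $\gamma<1$. We use its episodic form: after each step the game stops with probability $1-\gamma$ and pays the current reward. Let $H$ be the least positive integer with
$$\gamma^H\Big(1+\frac{\eta\ln A}{1-\gamma}\Big)\le\frac1T.$$
Run Algorithm 1 on the first $H$ steps, with $u=0$ if the game has not stopped, and play $\mu$ afterwards.

**Corollary 1.** *Over $T$ episodes of the discounted game, the total expected shortfall from the best security level in $\Pi$ is at most $\Gamma\ln|\Pi|+2$. In self-play with classes containing the smooth equilibrium, the laws of the first $H$ steps satisfy $\sum_{n\le T}E\,d^2(P^n,P^*)\le4(K+2)/\eta$.*

*Proof.* Cutting the game at step $H$ changes every payoff by at most $1/T$, and every duality gap by at most $2/T$. Apply Theorem 1 and the first inequality of Theorem 2. □

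**Remark 1.** With a single player, $\underline J=J$ and Theorem 1 is a constant regret bound. A team of $N$ cooperating players with a common class and a common random seed can act as a single player. It then competes with the best joint strategy of the class, with $\ln A$ replaced by $N\ln A$.

## 6 Analysis of the Critic

Fix an episode and condition on the past, so that the weights $p$ and the strategies $x,y$ are fixed. Write $E$ for $E_{x,y}$. For a given expert $\pi$, whose name we drop from $L$ and $W$, define
$$\phi(w)=w\ln w-w+1,\qquad q=1-EW_H,\qquad S=E\phi(W_H)+q.$$
Appendix B shows that $q$ is the probability of retirement when $\pi$ itself plays against $y$. Hence $S\ge0$, and $S$ measures the distance between the expert and the learner.

The first lemma says that the average score never exceeds the learner's return.

**Lemma 1.** *On every play, $\sum_\pi p(\pi)F(\pi)\le G$.*

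*Proof.* See Appendix A. □

The second says that each score is nevertheless optimistic, with a margin.

**Lemma 2.** *$EF(\pi)\ge\underline J(\pi,y)+\eta S$.*

*Proof.* See Appendix B. □

The third says that the same margin controls the noise.

**Lemma 3.** *$F(\pi)-G\ge-2BC$ on every play, and $E(F(\pi)-G)^2\le25B^2CS$.*

*Proof.* See Appendix C. □

**Proof of Theorem 1:** Let $g=F(\pi)-G$. By Lemma 3, $g/\Gamma\ge-\eta/(25B)\ge-1/2$. By Lemma 1, the normalizing constant of the update is at most 1. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\Gamma\big(\ln p^{n+1}(\pi)-\ln p^n(\pi)\big)\ge g-g^2/\Gamma.$$
We have $EG=J(x^n,y^n)$ and $25B^2C/\Gamma=\eta/2$. By Lemmas 2 and 3, the conditional mean of the right side is at least $\underline J(\pi,y^n)-J(x^n,y^n)+\eta S_n/2$, where $S_n$ is the value of $S$ in episode $n$. Sum over $n$, and use $p^{T+1}(\pi)\le1$ and $p^1(\pi)=1/|\Pi|$:
$$\sum_{n=1}^TE\Big[\underline J(\pi,y^n)-J(x^n,y^n)+\frac\eta2S_n\Big]\le\Gamma\ln|\Pi|.\tag{3}$$
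As $S_n\ge0$, the theorem follows. □

## 7 Examples and Lower Bounds

In this section there are at most two actions per state and the references are uniform. The proofs are in Appendix F.

**A Rally:** The players move alternately for $H\ge4$ steps. At each step one of the two actions is correct. A player who errs loses at once, and a completed rally pays $1/2$ to each.

**Proposition 2.** *Let $\eta=1/(4\ln(2H))$, so that $\Gamma$ is polynomial in $H$. The smooth equilibrium completes the rally with probability at least $1/2$. The reference strategies do so with probability $2^{-H}$.*

Thus Theorem 2 does not follow from coverage by random play. The players have to lead each other to the relevant part of the game.

**The Temperature:** The exponential factor is necessary, already with one player.

**Proposition 3.** *For every $\eta\le1/10$ there are arbitrarily large classes $\Pi$ with the following property. For every algorithm there is a one-player game with $H\le2/\eta$, whose smooth equilibrium lies in $\Pi$, and a $T$ such that*
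$$Tv^*-\sum_{n\le T}E\,J(x^n)\ge\frac{\eta^3}{100}\,e^{1/\eta}\ln|\Pi|.$$

On these games, Theorem 1 is tight up to a factor $O(\eta^{-4})$.

**Best Responses:** One cannot replace $\underline J$ by $J$ in Theorem 1.

**Proposition 4.** *For every $\eta$ and $k\ge2$ there is a class of $2^k$ experts with the following property. For every algorithm there are a game with $H=3k$ and a fixed opponent against which, over the first $2^k/4$ episodes, some expert earns at least $\frac12\eta k\ln2$ more per episode than the algorithm in expectation.*

**Hidden Information:** The public state is used in the inequality $\underline v(\pi)\le J(\pi,y^\tau)$, where $y^\tau$ must be a strategy available to the opponent. Without a public state the guarantee fails.

**Proposition 5.** *Let $k\ge12$ and $\eta=1/(8\ln(4k+1))$. Consider games with $H=5k+1$ in which one chance bit, and player 1's private moves that depend on it, are hidden from player 2. There is a class of $2^k$ experts with the following property. For every algorithm there are such a game and a fixed opponent against which, over the first $2^k/16$ episodes, the expected shortfall from the best security level in the class is at least $1/16$ per episode.*

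## 8 Conclusion

At a fixed temperature, on-line decentralized learning in zero-sum multistage games is possible with any class of strategies and any transitions. Up to polynomial factors it costs $e^{1/\eta}\ln|\Pi|$, which is what a single agent already pays. The same algorithm handles discounted games with cycles.

Two questions remain. The first is to identify rich classes for which the mixture can be maintained in polynomial time. The second is whether the same update converges in cooperative games without shared randomness. The difficulty there is that retirement depends on the weights, so the scores are not the gradient of the common payoff.

## A Proof of Lemma 1

Since $\sum_\pi p(\pi)L_h(\pi)=1$ and $x_h=\sum_\pi p(\pi)L_{h-1}(\pi)\tilde\pi_h$,
$$G=\sum_\pi p(\pi)\Big[L_H(\pi)u+\sum_hL_{h-1}(\pi)\Big(c_h-\eta\sum_a\tilde\pi_h(a)\ln\frac{x_h(a)}{\mu_h(a)}\Big)\Big].$$
We compare each bracket with $F(\pi)$, term by term.

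- We have $L_Hu\ge W_Hu$, because $u\ge0$.
- If $\pi$ is active at the start of step $h$, then $L_{h-1}=W_{h-1}$ and $\tilde\pi_h=\pi_h$. Replacing $x_h$ by $\hat x_h^\pi\ge x_h$ can only lower the $h$-th term.
- If $\pi$ is already retired, the $h$-th term is $L_{h-1}(c_h+\eta\mathrm{KL}(\mu_h\|x_h))\ge0$, and the corresponding term of $F(\pi)$ is zero. □

## B Proof of Lemma 2

Let $\tau$ be the step at which $\pi$ retires, with $\tau=\infty$ if it never does, and let $t=\min\{\tau,H\}$. The quantities $x_h$ and $L_h$ are functions of the history, so $\tau$ is a stopping time.

Along a history of positive probability under $(\pi,y)$, and for $h\le\tau$, induction gives $x_h(a_h)\ge p(\pi)L_{h-1}\pi_h(a_h)>0$. For such $h$, the number $L_h$ is the likelihood ratio of $P_{\pi,y}$ to $P_{x,y}$ on $\mathcal F_h$. Hence, for $\mathcal F_h$-measurable $f$,
$$E[W_hf]=E_{\pi,y}[\mathbf 1\{\tau>h\}f].\tag{4}$$
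In particular $q=P_{\pi,y}(\tau\le H)$. Applying (4) to each term of the score gives
$$EF(\pi)=E_{\pi,y}\Big[\mathbf 1\{\tau>H\}u+\sum_{h\le t}\Big(c_h-\eta\ln\frac{\hat x^\pi_h(a_h)}{\mu_h(a_h)}\Big)\Big].$$
For $h\le t$ we have $\pi_h(a_h)/\hat x_h^\pi(a_h)=\min\{L_h,C\}/L_{h-1}$. The product of these ratios is $\min\{L_t,C\}$. Therefore
$$EF(\pi)=Z+\eta E_{\pi,y}\ln\min\{L_t,C\},$$
where
$$Z=E_{\pi,y}\Big[\mathbf 1\{\tau>H\}u+\sum_{h\le t}\big(c_h-\sigma(\pi_h)\big)\Big].$$
By (4) and the choice of $C$,
$$E_{\pi,y}\ln\min\{L_t,C\}=E[W_H\ln W_H]+q\ln C=E\phi(W_H)-q+q\Big(2+\frac1\eta\Big)=S+\frac q\eta.$$
So $EF(\pi)=Z+q+\eta S$.

Now let $\pi$ play against $y^\tau$. The play has the same law as under $(\pi,y)$ through step $t$. If $\tau\le H$, the opponent pays nothing afterwards, the expert's further costs are nonnegative, and $u\le1$. Hence $Z+q\ge J(\pi,y^\tau)\ge\underline J(\pi,y)$. □

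## C Proof of Lemma 3

Since $W_{h-1}\le C$, we have $\hat x^\pi_h\le1$, and so $F(\pi)\ge-CH\eta\ln A\ge-BC$. Also $G\le B$. This proves the first claim.

*The weights.* Let $R_h=\{a:W_{h-1}\pi_h(a)>Cx_h(a)\}$ be the set of actions that would retire $\pi$ at step $h$, and let $m_h=\sum_{a\in R_h}W_{h-1}\pi_h(a)$. Let $W_h(a)$ be the value of $W_h$ when $a_h=a$. Then
$$x_h(a)W_h(a)=W_{h-1}\pi_h(a)\,\mathbf 1\{a\notin R_h\}.\tag{5}$$
Thus $E[W_h|\mathcal F_{h-1}]=W_{h-1}-m_h$, and $\sum_hEm_h=q$. It follows that $W_h=E[W_H|\mathcal F_h]+Y_h$, with $0\le Y_h\le C$ and $EY_h\le q$.

On $(0,C]$ we have $\phi''\ge1/C$, and $\phi(1)=\phi'(1)=0$. So $(w-1)^2\le2C\phi(w)$ on $[0,C]$. By Jensen's inequality,
$$E(W_h-1)^2\le2E(W_H-1)^2+2Cq\le4CS.\tag{6}$$

*The logarithms.* Let $\lambda=1+\ln A$. Every nonnegative vector $z$ of total mass at most 1 satisfies
$$\sum_az(a)\ln^2\frac{z(a)}{\mu_h(a)}\le\ln^2A+\frac4{e^2}\le\lambda^2.\tag{7}$$
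Indeed, where $z\ge\mu_h$ the logarithm lies in $[0,\ln A]$. Elsewhere we use $w\ln^2w\le4/e^2$ for $w=z/\mu_h\in[0,1]$.

*The decomposition.* By (5), and because $\hat x^\pi_h=x_h$ outside $R_h$,
$$F(\pi)-G=(W_H-1)u+\sum_h(W_{h-1}-1)c_h-\eta\sum_h(D_h+D_h'),$$
where
$$D_h=\sum_ax_h(a)\big(W_h(a)-1\big)\ln\frac{x_h(a)}{\mu_h(a)},\qquad D'_h=\sum_{a\in R_h}W_{h-1}\pi_h(a)\ln\frac{\hat x^\pi_h(a)}{\mu_h(a)}.$$
The Cauchy-Schwarz inequality and (7) give $D_h^2\le\lambda^2E[(W_h-1)^2|\mathcal F_{h-1}]$. On $R_h$ we have $W_{h-1}\pi_h=C\hat x_h^\pi$, and $\hat x^\pi_h$ has mass at most 1 there. The same two inequalities give $(D'_h)^2\le C\lambda^2m_h$.

Finally, we use (6), the bound $Em_h\le S$ and the triangle inequality in $L^2$:
$$\|F(\pi)-G\|_2\le\sqrt{CS}\,\big(2+2H\eta\ln A+2H\eta\lambda+H\eta\lambda\big)\le5B\sqrt{CS}.\qquad\square$$

## D Proof of Theorem 2

For a random variable $U\ge0$, write $\Delta(U)=2-2E\sqrt U$. This equals $E(\sqrt U-1)^2+1-EU$. If $EU\le1$ and $EU'\le1$, then
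$$\Delta(UU')=\Delta(U)+\Delta(U')-2E\big[(\sqrt U-1)(\sqrt{U'}-1)\big]\le2\Delta(U)+2\Delta(U').\tag{8}$$

Apply (3) to player 1 with the expert $\bar x$, and to player 2 with the expert $\bar y$. We mark player 2's quantities with a prime. The payoffs of the two players sum to 1, and the security levels of these two experts sum to $1-\epsilon$. Adding the two inequalities gives
$$\sum_{n\le T}E[S_n+S'_n]\le\frac{2(K+T\epsilon)}\eta.$$

Fix an episode and take expectations under $P^n$. Since $(\sqrt w-1)^2\le\phi(w)$, we have $\Delta(W_H)\le S_n$ and $\Delta(W'_H)\le S'_n$. On the support of $P^n$, the ratio $P_{\bar x,\bar y}/P^n$ is at least $W_HW'_H$. Indeed, the two are equal if neither expert retires, and otherwise $W_HW'_H=0$. By (8),
$$d^2(P^n,P_{\bar x,\bar y})\le\Delta(W_HW'_H)\le2(S_n+S'_n).$$
This proves the first inequality.

Next take expectations under $P^*$, which charges every feasible play. The density of $P_{\bar x,\bar y}$ is the product of the densities of $P_{\bar x,y^*}$ and $P_{x^*,\bar y}$. By (8), the bound $d^2\le\mathrm{KL}$ and (2),
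$$d^2(P_{\bar x,\bar y},P^*)\le\frac2\eta\big(J(x^*,\bar y)-J(\bar x,y^*)\big)\le\frac{2\epsilon}\eta.$$
The second inequality follows from $d^2(P^n,P^*)\le2d^2(P^n,P_{\bar x,\bar y})+2d^2(P_{\bar x,\bar y},P^*)$.

If $\epsilon=0$, the series $\sum_nd^2(P^n,P^*)$ has finite mean. Hence $P^n\to P^*$ in total variation almost surely. Every feasible history has positive probability under $P^*$, so the conditional laws of the actions after it converge as well. □

## E Proof of Proposition 1

Write $x=x^n$. Let $V_h$ be the reward collected in the first $h$ steps plus $v(s_{h+1})$, so that $V_0=v^*$ and $V_H=u$. Either player can switch to her reference and pay nothing, so $V_h\in[0,1]$.

At a reachable state, the entries of $M_s$ therefore lie in an interval of length 1. This has two consequences. The bilinear term in (1) is at least $-\|z-x^*\|_1$, and $x^*\ge e^{-1/\eta}/A$. For $w\ge w'>0$ we have $w\ln(w/w')\le(w-w')(1+\ln(w/w'))$. Summing over the actions with $z\ge x^*$ gives $\eta\mathrm{KL}(z\|x^*)\le\frac12B\|z-x^*\|_1$. So (1) implies
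$$f_s(z,z')-v(s)\ge\eta\mathrm{KL}(z'\|y^*)-\tfrac32B\|z-x^*\|_1.\tag{9}$$

Let $N_h=\prod_{j\le h}y_j(b_j)/y^*_j(b_j)$. Let $\tau$ be the first step with $N_h>C$, let $t=\min\{\tau,H\}$, and let $\rho=P_{x,y}(\tau\le H)$. Put $U=N_H\mathbf 1\{\tau>H\}$, so that $E_{x,y^*}U=1-\rho$. Since $U\ln U\ge U-1$,
$$E_{x,y}\sum_{h\le t}\mathrm{KL}(y_h\|y^*_h)=E_{x,y}\ln N_t\ge\rho\ln C+E_{x,y^*}[U\ln U]\ge\frac\rho\eta.$$
Sum (9) up to step $t$. We use $V_t\le\mathbf 1\{\tau>H\}u+\mathbf 1\{\tau\le H\}$, and $N_{h-1}\le C$ for $h\le t$:
$$E_{x,y}\Big[\mathbf 1\{\tau>H\}u+\sum_{h\le t}\big(\sigma(y_h)-\sigma(x_h)\big)\Big]\ge v^*-\tfrac32BC\sum_hE_{x,y^*}\|x_h-x^*_h\|_1.$$
Both quantities in the proposition are at least the left side.

It remains to bound the last sum. For any two profiles with laws $P,P'$, the triangle inequality gives $E_P\|x_h-x'_h\|_1\le2\|P-P'\|_1$. Coupling the two plays step by step gives
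$$\|P_{x,y^*}-P^*\|_1\le\sum_hE_{P^*}\|x_h-x^*_h\|_1\le2H\|P^n-P^*\|_1.$$
The last sum is thus at most $4H^2\|P^n-P^*\|_1\le8H^2d(P^n,P^*)$. □

## F Proofs for Section 7

We use a standard fact. Suppose that a word $\theta$ is uniform on $\{0,1\}^k$, and that a learner's observations do not depend on $\theta$ until she writes it. Then she writes it within $j$ attempts with probability at most $j2^{-k}$. Each lower bound below holds on average over the hidden words, and hence for one choice of them.

**Proposition 2:** Let $w$ be the mover's value after the correct move. She errs with probability $1/(1+e^{w/\eta})$, and her value before the move is $w-\eta\ln2+\eta\ln(1+e^{-w/\eta})$. If $w\ge1/4$, the error probability is at most $1/(2H)$ and the last term is at most $\eta/(2H)$.

In player 1's value, the terms $\eta\ln2$ alternate in sign. Since $\eta\le1/8$, backward induction keeps all values within $\eta(\ln2+1/2)\le1/4$ of $1/2$. A union bound over the $H$ moves concludes. □

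**Proposition 3:** Let $k=\lfloor(1/\eta-1)/\ln2\rfloor$ and $D\ge1$. Chance draws a context $i$ uniformly from $\{1,\dots,D\}$. The player then writes $k$ bits, and receives 1 if they form a hidden word $\theta_i$ and 0 otherwise. The state records the context and the bits written so far. Let $\Pi$ consist of the smooth equilibria of these $2^{kD}$ games. Then $\ln|\Pi|\le D/\eta$, and $v^*\ge1-\eta k\ln2\ge\eta$.

We have $2^k\ge e^{1/\eta}/(2e)$, and so $\eta2^k/4\ge1$. Take $T=D\lfloor\eta2^k/4\rfloor$ and draw the words independently and uniformly. In episode $n\le T$, the current context has occurred $1+(n-1)/D\le\eta2^k/2$ times on average. The expected payoff of that episode is therefore at most $\eta/2$. The total shortfall is at least
$$\frac{\eta T}2\ge\frac{\eta^2D2^k}{16}\ge\frac{\eta^3e^{1/\eta}\ln|\Pi|}{32e}.\qquad\square$$

**Proposition 4:** Player 1 writes $k$ bits. If they form $\theta$, player 2 makes $2k$ binary moves that have no effect. Otherwise the game ends. The payoff $u$ is always zero. The opponent plays deterministically, so she pays $2k\eta\ln2$ whenever she gets to move.

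The class has one deterministic expert per word, and the expert that writes $\theta$ earns $k\eta\ln2$. In episode $n\le2^k/4$, the learner earns at most $n2^{-k}\cdot2k\eta\ln2\le\frac12k\eta\ln2$ on average. □

**Proposition 5:** Let $m=4k$, $c=\eta\ln2$ and $\delta=1/(mc)$. For $k\ge12$ we have $\delta\le1$. Chance declares the episode *special* with probability $\delta$, and *normal* otherwise. The game then has two phases.

1. In a special episode, player 1 writes $k$ bits, and the game ends with $u=0$ unless they form $\theta$. In a normal episode these $k$ steps are idle.
2. There follow at most $m$ rounds. In each round player 2 picks a bit, and in a normal episode so does player 1. If player 2 picks 0, the game ends with $u=1$. Otherwise, if player 1 picks 0 or the round is the last, it ends with $u=0$.

While the game lasts, player 2 sees only the step number and her own moves. The expert $\pi_w$ writes the word $w$ and then always picks 1.

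*Security of $\pi_\theta$.* A strategy of player 2 is given by her probabilities $e_j$ of picking 0 in round $j$. Let $r_j=\prod_{l<j}(1-e_l)$, and let $\mathcal H$ be the binary entropy. Then
$$J(\pi_\theta,y)=-\delta kc+\sum_{j=1}^mr_j\big(e_j+c-\eta\mathcal H(e_j)-(1-\delta)c\big).$$
We have $\delta c=1/m$ and $\delta kc=1/4$. Moreover, for all $z\in[0,1]$,
$$\eta\mathcal H(z)-z/2\le\eta\ln\big(1+e^{-1/(2\eta)}\big)\le\eta(m+1)^{-4}\le\frac1{2m}.$$
Therefore
$$J(\pi_\theta,y)\ge-\frac14+\sum_jr_j\Big(\frac{e_j}2+\frac1{2m}\Big)\ge-\frac14+\frac{1-r_{m+1}}2+\frac{r_{m+1}}2=\frac14.$$

*Payoff of the learner.* Let the opponent always pick 1. In a normal episode, player 1's optimal value $v_j$ at round $j$ satisfies
$$v_j=c+\eta\ln\frac{e^{v_{j+1}/\eta}+1}2,\qquad v_{m+1}=0.$$
This gives $e^{v_j/\eta}=e^{v_{j+1}/\eta}+1$, and so $v_1=\eta\ln(m+1)=1/8$. The special case contributes at most $\delta\cdot n2^{-k}\cdot mc=n2^{-k}$ to the expected payoff of episode $n$. For $n\le2^k/16$ that payoff is at most $3/16$, which is $1/16$ below the security level $1/4$. □
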